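\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Loss}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Non-attracting Regions of Local Minima\\ from Convexity in the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petzka and Sminchisescu showed that the squared loss of a deep and extremely wide sigmoid network can have a non-attracting region of suboptimal local minima. We give a short elementary proof. On an open set of parameters, a sigmoid network is a convex function of its input along a segment. For three explicit data points on that segment, no convex function fits better than zero, so the zero function is a local minimum. Reversing the sign of the output layer then gives a non-increasing path to lower loss. The argument works for all depths and widths at once and needs no Hessian, Taylor estimate or numerical verification. We also include a compact proof of the companion theorem on non-increasing paths to a global minimum.
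\end{abstract}

\section{Introduction}

Neural networks are trained by local descent, so it matters whether their loss has local minima that are not global. Large width was long expected to remove such minima. Nguyen and Hein \cite{NH} proved that almost all local minima are global when one hidden layer has at least as many neurons as there are training patterns and the later layers form a pyramid.

Petzka and Sminchisescu \cite{PS} showed that exceptions do occur. Their main theorem states that deep and extremely wide sigmoid networks can have suboptimal local minima at finite parameter values. These minima form a \emph{non-attracting region}, which means that lower loss can be reached from arbitrarily nearby without ever going uphill. Their proof starts from a local minimum of a narrow network, whose required properties are checked numerically, and repeatedly splits neurons. It rests on a long computation of the Hessian after a split and on a separate treatment of the directions in its kernel.

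The purpose of this paper is to prove their theorem without differentiating with respect to any parameter. The sigmoid is increasing, and it is convex on the negative half-line. A network whose hidden pre-activations are negative, and whose weights after the first layer are positive, is therefore convex in its \emph{input}. These sign conditions survive small changes of the parameters. If the targets are concave, no such change can improve on the best constant. This one observation handles all directions in parameter space, degenerate or not, and its strict form supplies the escape path. The complete proof occupies Sections~\ref{sct:convex} and~\ref{sct:proof}.

\section{Related Work}

Non-attracting regions were introduced by Sprinkhuizen-Kuyper and Boers \cite{SB}. The neuron splitting used in \cite{PS} is due to Fukumizu and Amari \cite{FA}. For one hidden layer, the resulting critical points were recently classified in \cite{DLS26}.

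Apart from \cite{PS}, the closest work is that of Ding, Li and Sun \cite{DLS}. They construct suboptimal local minima for a large class of smooth activation functions, sufficiently many generic inputs and suitable targets. Depth and widths are arbitrary, provided the last hidden layer has at least two neurons, and three data points already suffice. The type of example we use is theirs: a constant network with vanishing first-layer weights, later weights of prescribed sign, and a residual orthogonal to the affine functions. They verify local minimality by carrying second-order perturbation estimates through the layers. Our contribution is to replace such estimates by an exact inequality on an explicit open set, and to obtain suboptimality and non-attraction from the same inequality. An earlier three-point example, for a network with two hidden neurons, is due to Yun, Sra and Jadbabaie \cite{YSJ}.

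The ingredients of our argument are familiar. That positive weights and convex increasing activations preserve convexity is the principle behind the input convex networks of Amos, Xu and Kolter \cite{AXK}. Confining all pre-activations to an \emph{affine} piece of the activation function is a standard source of local minima \cite{YSJ,CK}. The sigmoid has no affine piece, and we use a convex piece in its place. Moving hidden weights freely while their outgoing weights vanish is also a known device; see, e.g., \cite{VBB}. We are not aware of an earlier proof of the theorem by convexity in the input.

Non-increasing paths to a global minimum were found for wide shallow networks by Poston et al.\ \cite{Poston}, and for deep networks, under various hypotheses, in \cite{PS,LDS,Nguyen}.

\section{Main Results}

The setting is that of \cite{PS}. A \textbf{fully connected regression network} has layers of sizes $n_0,\dots,n_L\geq1$, with $L\geq2$ and $n_L=1$. Its \textbf{pre-activations} are
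\[
z^1(x)=W^1x+b^1,\qquad z^{l+1}(x)=W^{l+1}\sigma(z^l(x))+b^{l+1}\quad(1\leq l<L),
\]
and its \textbf{network function} is $f=z^L$. The layers $1,\dots,L-1$ are \textbf{hidden}, and $\w\in\RR^M$ collects all weights $W^l$ and biases $b^l$. The activation function $\sigma$ acts entrywise and belongs to the \textbf{class $\mathcal A$} of bounded, strictly increasing, real-analytic functions on $\RR$. (In \cite{PS} the closure of the image of $\sigma$ must also contain zero, which we do not need.) The main example is the \textbf{sigmoid} $\sigma(t)=1/(1+\exp(-t))$.

For a data set $(x_\alpha,y_\alpha)_{1\leq\alpha\leq N}$ with pairwise different inputs, the \textbf{squared loss} is
\[
\Loss(\w)=\sum_\alpha\bigl(f(x_\alpha)-y_\alpha\bigr)^2 .
\]
The network is \textbf{deep} if $L\geq3$, and \textbf{extremely wide} if some hidden layer has at least $N$ neurons.

\subsection{Non-attracting Regions of Local Minima}

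A point $\w_*$ is a \textbf{local minimum} if $\Loss\geq\Loss(\w_*)$ on a neighborhood of $\w_*$. It is \textbf{suboptimal} if $\Loss(\w_*)>\inf\Loss$. A \textbf{non-increasing path} is a continuous map $[0,1]\to\RR^M$ along which $\Loss$ is non-increasing.

\begin{definition}[\cite{SB,PS}]
A \textbf{region of local minima} of value $c$ is a connected component $R$ of the set of local minima with loss $c$. It is \textbf{non-attracting} if in every neighborhood of $R$ there starts a non-increasing path that ends at a loss below $c$.
\end{definition}

\begin{theorem}\label{thm:main}
Consider a fully connected sigmoid network with any $L\geq2$ and any sizes $n_0,\dots,n_{L-1}$. Let $e$ be the first unit vector of $\RR^{n_0}$, and take the data set
\[
(-e,\,-1),\qquad(0,\,2),\qquad(e,\,-1).
\]
Then the squared loss has a local minimum $\w_*\in\RR^M$ from which a non-increasing path leads to strictly smaller loss. In particular, $\w_*$ lies in a non-attracting region of suboptimal local minima.
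\end{theorem}

If $L\geq3$ and some hidden layer has at least three neurons, the network is deep and extremely wide. Theorem~\ref{thm:main} thus contains the existence theorem of Petzka and Sminchisescu \cite[Theorem~2]{PS}. The same proof allows other activation functions and any number $N\geq3$ of data points. The few changes are given in the Appendix.

\begin{proposition}\label{prop:general}
The conclusion of Theorem~\ref{thm:main} holds for every $\sigma\in\mathcal A$ and every data set of the following form: the input $x_N=\sum_{\alpha<N}\lambda_\alpha x_\alpha$ is a convex combination of the others, $y_N=1$, and $y_\alpha=-\lambda_\alpha$ for $\alpha<N$.
\end{proposition}

\subsection{Non-increasing Paths to a Global Minimum}

For completeness, we also prove the positive counterpart of the existence theorem. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[{\cite[Theorem~5]{PS}}]\label{thm:path}
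Let $\sigma\in\mathcal A$. Suppose that a hidden layer $k$ satisfies $n_k\geq N$ and that $n_{k+1}\geq\dots\geq n_L$. Then from almost every $\w\in\RR^M$, hence from a dense set of parameters, a non-increasing path leads to zero loss. Consequently, every region of suboptimal local minima of such a network is non-attracting.
\end{theorem}

\section{Notation}

We write $z^l_j$ for the pre-activation of neuron $j$ in layer $l$, regarded as a function of the input. Let $X=\{-e,0,e\}$. For a real function $g$ on $X$, put
\[
\Delta g=g(-e)-2g(0)+g(e),\qquad \|g\|^2=\sum_{x\in X}g(x)^2 .
\]
The \textbf{second difference} $\Delta$ is linear in $g$ and vanishes on affine functions.

\section{Construction of Local Minima}

In this section $\sigma$ is the sigmoid. It is strictly increasing with values in $(0,1)$. It is strictly convex on $(-\infty,0)$, where $\sigma''=\sigma(1-\sigma)(1-2\sigma)>0$.

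\subsection{An Open Set of Convex Networks}\label{sct:convex}

Let $U\subset\RR^M$ be the set of parameters for which
\begin{itemize}
\item all entries of $W^2,\dots,W^L$ are positive, and
\item all hidden pre-activations are negative on $X$.
\end{itemize}
These are finitely many strict inequalities between continuous functions of $\w$, so $U$ is open.

\begin{lemma}\label{lma:convex}
If $\w\in U$, then $\Delta f\geq0$. If moreover no entry of $W^1e$ is zero, then $\Delta f>0$.
\end{lemma}

\begin{proof}
Let $g$ be negative on $X$ with $\Delta g\geq0$. Monotonicity and convexity of $\sigma$ give
\begin{equation}\label{eq:jensen}
\sigma(g(0))\ \leq\ \sigma\Bigl(\frac{g(-e)+g(e)}{2}\Bigr)\ \leq\ \frac{\sigma(g(-e))+\sigma(g(e))}{2},
\end{equation}
that is, $\Delta(\sigma\circ g)\geq0$. The first inequality is strict if $\Delta g>0$, and the second is strict if $g(-e)\neq g(e)$. Now
\[
\Delta z^1_j=0,\qquad \Delta z^{l+1}_i=\sum_j W^{l+1}_{ij}\,\Delta(\sigma\circ z^l_j),
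\]
and the coefficients $W^{l+1}_{ij}$ are positive. By induction, $\Delta z^l_j\geq0$ for all $l$ and $j$, which includes $\Delta f\geq0$. If no entry of $W^1e$ is zero, then $z^1_j(-e)\neq z^1_j(e)$ for all $j$, and the same induction gives $\Delta z^l_j>0$ for all $l\geq2$.
\end{proof}

\subsection{The Local Minimum and the Escape Path}\label{sct:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expanding the three squares gives
\begin{equation}\label{eq:loss}
\Loss(\w)=6+2\,\Delta f+\|f\|^2 .
\end{equation}
By Lemma~\ref{lma:convex}, we have $\Loss\geq6$ on $U$.

\emph{The local minimum.} Define $\w_*$ as follows. Let $W^1=0$, let all other weights be $1$, and let every bias in hidden layer $l$ be $-n_{l-1}$. The network function is then constant, and we choose the output bias to make it zero. Since $\sigma<1$, all hidden pre-activations are negative. So $\w_*$ lies in the open set $U$ and has loss $6$. Hence it is a local minimum.

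\emph{The escape path.} Obtain $\w(s,t)$ from $\w_*$ by setting all entries of $W^1$ to $s$ and multiplying both $W^L$ and $b^L$ by $t$. Its network function is $t\,h_s$, where $h_s$ is the network function of $\w(s,1)$. We have $\w(0,1)=\w_*$ and $h_0=0$, so the loss equals $6$ whenever $s=0$ or $t=0$.

Fix $\epsilon>0$ with $\w(\epsilon,1)\in U$. Lemma~\ref{lma:convex} gives $\Delta h_\epsilon>0$, so the quadratic
\[
\Loss(\w(\epsilon,t))=6+2t\,\Delta h_\epsilon+t^2\|h_\epsilon\|^2
\]
has its minimum at $t_*=-\Delta h_\epsilon/\|h_\epsilon\|^2<0$. Move $(s,t)$ along the three segments
\[
(0,1)\ \longrightarrow\ (0,0)\ \longrightarrow\ (\epsilon,0)\ \longrightarrow\ (\epsilon,t_*).
\]
The loss equals $6$ on the first two segments and decreases strictly on the third. Thus $\w_*$ is suboptimal. The path starts at $\w_*$ itself, so the region of local minima containing $\w_*$ is non-attracting.
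\end{proof}

\subsection{A Discussion of Scope and Limitations}

The constant network was chosen for brevity, and the method is not confined to it. Take any $\w_\circ\in U$ with $W^1e=0$, and let $f_\circ$ be its network function, so that $\Delta f_\circ=0$. Take any finite set of inputs containing $X$. As targets use the values of $f_\circ$, with $-1,2,-1$ added at $-e,0,e$. Then
\[
\Loss(\w)=6+2\,\Delta f+\sum_\alpha\bigl(f(x_\alpha)-f_\circ(x_\alpha)\bigr)^2\ \geq\ 6=\Loss(\w_\circ)\qquad(\w\in U),
\]
so $\w_\circ$ is a local minimum. For $n_0\geq2$, the function $f_\circ$ need not be constant and no two neurons need to coincide. For the architectures of Theorem~\ref{thm:path}, these minima are again suboptimal and lie in non-attracting regions.

The targets in all our examples are specially chosen, as the existence theorem permits. We do not claim that the minima persist when the data are perturbed. For one hidden layer and scalar inputs, a set of targets of positive measure is obtained in \cite{DLS}. We also do not reprove the results of \cite{PS} on minima at infinity or on the type of critical point created by splitting a given neuron.

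\section{Existence of Non-increasing Paths to the Global Minimum}

We follow the strategy of \cite{PS}, which is to prescribe a path of outputs and pull it back one layer at a time. Centering the activation function reduces each step to a single formula and leaves the biases fixed.

Write $\sigma=p\tilde\sigma+q$, where $p>0$ and $\tilde\sigma\in\mathcal A$ has image $(-1,1)$. The substitution $(W^l,b^l)\mapsto(pW^l,\,b^l+qW^l\mathbf 1)$ for $l\geq2$ is a linear automorphism of $\RR^M$. It turns a $\sigma$-network into a $\tilde\sigma$-network with the same network function. We may therefore assume that $\sigma(\RR)=(-1,1)$.

Let $Z^l=[z^l_j(x_\alpha)]_{j,\alpha}\in\RR^{n_l\times N}$ and $A^l=\sigma(Z^l)$. The \textbf{first step} is a rank statement due to Nguyen and Hein \cite{NH}, whose proof we include.

\begin{lemma}\label{lma:rank}
Under the hypotheses of Theorem~\ref{thm:path}, almost every $\w$ satisfies $\operatorname{rank}A^k=N$ and $\operatorname{rank}W^l=n_l$ for all $l\geq k+2$.
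\end{lemma}

\begin{proof}
The minors of these matrices are real-analytic in $\w$, and a nonzero real-analytic function on $\RR^M$ vanishes only on a null set. So it suffices to satisfy each condition at one point. For $W^l$ this is possible because $n_l\leq n_{l-1}$.

For $A^k$, choose a linear functional that separates the inputs, and pass it through one neuron in each of the layers $1,\dots,k-1$. Since $\sigma$ is injective, some linear functional of the input to layer $k$ then takes pairwise different values $s_\alpha$ on the data. Reorder the data and choose thresholds so that $\theta_1<s_1<\theta_2<\dots<\theta_N<s_N$. Give neuron $j\leq N$ of layer $k$ the pre-activations $\tau(s_\alpha-\theta_j)$. As $\tau\to\infty$, the first $N$ rows of $A^k$ tend to the matrix with entries $1$ for $\alpha\geq j$ and $-1$ for $\alpha<j$. Adding its first row to each other row makes it triangular with nonzero diagonal. Hence $A^k$ has rank $N$ for large $\tau$.
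\end{proof}

The \textbf{second step} realizes arbitrary paths after the wide layer.

\begin{lemma}\label{lma:lift}
Let $\w$ satisfy the rank conditions of Lemma~\ref{lma:rank}, and let $k<l\leq L$. Every continuous path $Z(t)\in\RR^{n_l\times N}$ with $Z(0)=Z^l$ is the path of pre-activations in layer $l$ along some continuous path of parameters that starts at $\w$ and changes only $W^{k+1},\dots,W^l$.
\end{lemma}

\begin{proof}
We use induction on $l$ and put $E(t)=Z(t)-Z(0)$. For $l=k+1$, take a left inverse $P$ of $A^k$ and use the weights $W^{k+1}+E(t)P$.

For $l>k+1$, take a right inverse $Q$ of $W^l$ and set
\[
\mu(t)=1+\max_{j,\alpha}\bigl|(QE(t))_{j\alpha}\bigr|,\qquad A(t)=\frac{A^{l-1}+QE(t)}{\mu(t)} .
\]
Then $\mu(0)=1$, $A(0)=A^{l-1}$, and all entries of $A(t)$ lie in $(-1,1)$. By induction, the continuous path $\sigma^{-1}(A(t))$ is realized in layer $l-1$. In layer $l$ use the weights $\mu(t)W^l$. Since $\mu(t)W^lA(t)=W^lA^{l-1}+E(t)$, the resulting pre-activations are $Z(t)$.
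\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $\w$ be as in Lemma~\ref{lma:rank}, and apply Lemma~\ref{lma:lift} with $l=L$ and $Z(t)=(1-t)Z^L+t\,(y_1,\dots,y_N)$. The loss along the resulting path is $(1-t)^2\Loss(\w)$. Every neighborhood of a region of local minima contains such a $\w$, which gives the last assertion.
\end{proof}

\section{Conclusion}

Sigmoid networks of every depth and width have non-attracting regions of suboptimal local minima on one fixed data set of three points. Near the minima, every network is convex along the data while the targets are concave, and additional neurons or layers do not change this. The obstruction disappears once the output weights change sign, and they can be brought to zero without raising the loss.

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:general}]
A bounded concave function on $\RR$ is constant, so $\sigma$ is not concave. Hence $\sigma''>0$ on some open interval $I$. Let $X=\{x_1,\dots,x_N\}$ and
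\[
\Delta g=\sum_{\alpha<N}\lambda_\alpha g(x_\alpha)-g(x_N).
\]
This functional is linear and vanishes on affine functions, and (\ref{eq:loss}) holds with $\sum_\alpha y_\alpha^2$ in place of $6$. In the definition of $U$, require that the hidden pre-activations map $X$ into $I$. For $g\colon X\to I$ with $\Delta g\geq0$, monotonicity and Jensen's inequality replace (\ref{eq:jensen}) by
\[
\sigma(g(x_N))\ \leq\ \sigma\Bigl(\sum_{\alpha<N}\lambda_\alpha g(x_\alpha)\Bigr)\ \leq\ \sum_{\alpha<N}\lambda_\alpha\,\sigma(g(x_\alpha)).
\]
The first inequality is strict if $\Delta g>0$. At least two of the $\lambda_\alpha$ are positive because the inputs are pairwise different, so the second is strict if $g$ is injective. The induction of Lemma~\ref{lma:convex} now gives $\Delta f\geq0$ on $U$, with strict inequality if every $z^1_j$ is injective on $X$.

Give $\w_*$ the same weights as before. Choose its biases layer by layer so that the constant hidden pre-activations lie in $I$ and the output is zero. In $\w(s,t)$, let every row of $W^1$ be $sv^{\top}$, where the numbers $v^{\top}x_\alpha$ are pairwise different. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
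\end{proof}

\end{document}
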